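\documentclass[10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{\Alph{auxlemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Cheeger--Gromoll Splitting for Cellular Sheaves with Bounded Holonomy,\\
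in Odd Rank and on Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an analogue of the Cheeger--Gromoll structure theorem for the sheaf
Forman Ricci curvature. Let a finite connected quasiconvex complex carry a
sheaf of rank $d$ with invertible restriction maps, bounded holonomy and
nonnegative curvature. If $d$ is odd, its fundamental group is virtually a
direct product $N\times\Z^k$, where $N$ has Kazhdan's property (T), and $N$ is
finite when $d=1$. If the complex is simplicial, then for every $d$ the
fundamental group has property (T) or is virtually $\Z$. With neither of these
two restrictions, we compute the reduced first cohomology of a finite-index
subgroup in every orthogonal representation.
\end{abstract}

\section{Introduction}

A cellular sheaf with invertible restriction maps is a discrete flat vector
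bundle. Inner products on its stalks play the role of a metric and determine its
Hodge Laplacians~\cite{HG}. Guadagnuolo, Borgi, Thanou and Li\`o~\cite{GBTL}
recently extended Forman's Bochner--Weitzenb\"ock formula~\cite{Forman} to these
operators. Their curvature $\Ric_\F$ assigns a symmetric $d\times d$ matrix to
each edge. They prove that $\Ric_\F\succeq0$ bounds the dimension of the first
sheaf cohomology of a combinatorial $n$-manifold, by $nd$ when $n\le3$.

In Riemannian geometry, Bochner's bound is explained by a stronger theorem.
Cheeger and Gromoll~\cite{CG} showed that the universal cover of a closed
manifold of nonnegative Ricci curvature splits as a compact manifold times a
Euclidean space, so that the fundamental group is virtually abelian. We ask the
corresponding question for sheaves: \emph{what does $\Ric_\F\succeq0$ say about
the complex that carries $\F$?}

The methods used for scalar discrete curvature do not apply. They depend on the
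heat flow contracting a supremum norm, and for matrix weights this fails on a
single edge. Indeed, let $\dot x_v=M(x_u-x_v)$ with $M\succ0$. If $x_v$ is a unit
vector that is not an eigenvector of $M$, and $x_u=Mx_v/\norm{Mx_v}$, then
$\norm{x_v}$ increases.

Our results concern sheaves with invertible restriction maps, nonnegative
curvature and \emph{bounded holonomy}, on finite connected quasiconvex complexes.
The constant sheaf $\R^d$ with arbitrary positive definite weights has bounded
holonomy, and we assume no bound on the anisotropy of the weights. In odd rank
we prove a \emph{splitting theorem}: the fundamental group has a finite-index
subgroup $N\times\Z^k$, where $N$ has property (T) and is finite if $d=1$
(Theorem~\ref{thm:split}). On simplicial complexes we prove, in every rank, a
\emph{dichotomy}: the fundamental group has property (T) or is virtually $\Z$
(Theorem~\ref{thm:simplicial}). In both settings, a closed $3$-manifold carrying
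such a sheaf is finitely covered by $S^3$, $S^2\times S^1$ or $T^3$, as in
Hamilton's classification of nonnegative Ricci curvature~\cite{Hamilton}. The
splitting theorem is false without the hypothesis on holonomy. In even rank on
non-simplicial complexes we prove only its cohomological part
(Theorem~\ref{thm:cohomology}).

The proof compares two Laplacians. The unweighted Hodge Laplacian has no
curvature bound, but it is a direct sum over the classes generated by Forman's
relation of parallelism. Pairing its harmonic cochains with those of the sheaf
produces an invertible $d\times d$ matrix on each edge of every class that
carries cohomology. In odd rank, the sign of the determinant orients the class.
A counting argument shows that the components of an oriented class have
polynomial growth, and a maximum principle then shows that they are
quasi-isometric to lines. Each such class yields a virtually central element of
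infinite order.

\subsection{Related work}

The closest results are the Bochner theorems of~\cite{Forman,GBTL}, from which we
take the propagation of harmonic cochains between parallel edges. In rank one,
Jost and M\"unch~\cite{JM} relate Forman curvature to Ollivier curvature and to
contraction of the supremum norm. For graphs of nonnegative Ollivier curvature
there are a Liouville theorem~\cite{JMR}, a splitting theorem under a hypothesis
on ends~\cite{HuaM}, sharp Betti number estimates~\cite{HehlM} and growth
estimates~\cite{HutchM}. Brena and Bru\`e~\cite{BB} characterize the finitely
generated virtually abelian groups by their free cocompact actions on transitive
graphs of nonnegative Ollivier curvature. Our case $d=1$ is close to this body of
work, and our Liouville arguments adapt the extremal-gradient idea
of~\cite{JMR}. We know of no earlier splitting theorem for $d\ge2$.

The edge classes used below are related to those of Gallai~\cite{Gallai} for
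comparability graphs and of Sabidussi~\cite{Sabidussi} for Cartesian products.
Counting edges by transporting them across squares goes back at least to
Mulder~\cite{Mulder}. The simplicial case uses an observation of
Shepherd~\cite{Shepherd} on graphs without claws and nets. The conclusion of
Theorem~\ref{thm:cohomology} is a form of Shalom's property
$H_T$~\cite{Shalom04}.

\subsection{Organization of the paper}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:classes} studies
parallel classes, and Section~\ref{sec:bochner} brings in the curvature.
Section~\ref{sec:splitting} proves the two structure theorems, and
Section~\ref{sec:conclusion} lists open problems. The longest proof, that the
components of an oriented class are quasi-isometric to lines, is in
Appendix~\ref{sec:proofs}.

\section{Background}
\label{sec:background}

\subsection{Complexes and parallel edges}

Throughout, $X$ is a finite connected regular CW complex. It is
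\emph{quasiconvex}: two $(p+1)$-cells whose closures share a $p$-cell meet
exactly in the closure of that cell. Simplicial and polyhedral complexes are
examples. We write $\Xt$ for the universal cover and $\Gamma=\pi_1(X)$. We use
three properties of $X$, all inherited by covers and subcomplexes: the
$1$-skeleton is a simple graph, each $2$-cell is bounded by a simple cycle, and
two distinct edges lie in at most one $2$-cell. Two edges in a common $2$-cell
are said to \emph{span} it.

Two distinct edges are \emph{parallel} if they share a vertex or a $2$-cell, but
not both. Orientations of two parallel edges are \emph{coherent} if the edges
meet head to tail at their common vertex, or run in opposite directions around
their common $2$-cell. Opposite sides of a square are thus coherent when they
point the same way.

A $1$-cochain is an antisymmetric function on oriented edges. It is
\emph{closed} if it sums to zero around every $2$-cell, \emph{coclosed} if it
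sums to zero over the edges leaving every vertex, and \emph{harmonic} if it is
both. Unless we say otherwise, these words refer to the unweighted complex. In
the unweighted Hodge Laplacian $\Box=\delta\delta^*+\delta^*\delta$, the two
contributions of a pair sharing both a vertex and a $2$-cell
cancel~\cite{Forman}, so:
\begin{equation}
\label{eq:box}
  (\Box a)(e)=(2+t_e)\,a(e)-\sum_{e'\parallel e}a(e').
\end{equation}
Here $t_e$ counts the $2$-cells containing $e$, and each $e'$ is oriented
coherently with $e$.

\subsection{Sheaves, holonomy and curvature}

Let $\F$ be a cellular sheaf on $X$ with stalks $\R^d$, $d\ge1$, each with the
standard inner product. We call $d$ its \emph{rank}. Let $H_{ee'}$ be the
$d\times d$ blocks of its Hodge Laplacian $H$ in degree one. The \emph{sheaf
Forman Ricci curvature} of~\cite{GBTL} is:
\begin{equation}
  \Ric_\F(e)=H_{ee}-\sum_{e'\ne e}\sqrt{H_{ee'}H_{ee'}^\top}.
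\end{equation}
The blocks and the curvature are unchanged by lifting $\F$ to $\Xt$.

If the restriction maps are invertible, the lifted sheaf is isomorphic to a
constant one. So there are matrices $T_\sigma\in GL_d(\R)$, indexed by the cells
of $\Xt$, and a \emph{holonomy} representation $\rho:\Gamma\to GL_d(\R)$, with:
\begin{equation}
  \F_{\sigma\trianglelefteq\tau}=T_\tau T_\sigma^{-1},\qquad
  T_{\gamma\sigma}=T_\sigma\,\rho(\gamma)^{-1}.
\end{equation}
We set $g_\sigma:=T_\sigma^\top T_\sigma\succ0$. Our standing hypotheses are
(H1) \emph{invertibility} of all restriction maps; (H2) \emph{bounded holonomy},
meaning that $\rho(\Gamma)$ is bounded; and (H3) \emph{nonnegative curvature},
$\Ric_\F(e)\succeq0$ for every edge. A bounded matrix group preserves an inner
product, so under (H2) we may choose the $T_\sigma$ to make $\rho$ orthogonal.

For a coherent parallel pair sharing a vertex $v$, or a $2$-cell $t$, we have
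respectively:
\begin{equation}
\label{eq:blocks}
  H_{ee'}=-T_e\,g_v^{-1}\,T_{e'}^\top,\qquad
  H_{ee'}=-T_e^{-\top}g_t\,T_{e'}^{-1}.
\end{equation}
Both blocks are invertible.

\subsection{Reduced cohomology and growth}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Let $\Gamma'\le\Gamma$ have finite index, and let $\pi$ be an
orthogonal representation of $\Gamma'$ on a real Hilbert space $\Hs$. The reduced
cohomology $\overline H^1(\Gamma',\pi)$, of cocycles modulo the closure of the
coboundaries, is isomorphic to the space of equivariant harmonic $\Hs$-valued
$1$-cochains on $\Xt$. The cochain $\delta f$ corresponds to the cocycle
$\gamma\mapsto f(\gamma x)-\pi(\gamma)f(x)$.
\item[(F2)] A finitely generated group has property (T) if and only if
$\overline H^1$ vanishes for all its orthogonal
representations~\cite{Shalom00}. An amenable discrete group with property (T) is
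finite~\cite{BHV}.
\item[(F3)] A finitely generated group of polynomial growth is virtually
nilpotent~\cite{Gromov}, and one of at most linear growth is virtually cyclic. A
finitely generated nilpotent group $G$ with $\dim\Hom(G,\R)\le1$ is virtually
cyclic. See~\cite{Mann}.
\item[(F4)] Let a group act freely and cocompactly on a connected graph with
invariant positive edge weights. If every bounded harmonic function is constant,
the group is amenable. Indeed, if $P$ is the transition operator, a Banach limit
of $P^n\psi$ is harmonic, hence constant, and this defines an invariant mean.
\end{enumerate}

\section{Parallel Classes}
\label{sec:classes}

This section makes no use of the sheaf.

\begin{definition}[Classes and orientations]
A \emph{class} of a complex is an equivalence class of edges under the relation
generated by parallelism. An \emph{orientation} of a class is a choice of
direction on its edges making every parallel pair coherent. An orientable class
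has exactly two orientations.
\end{definition}

\begin{lemma}[Restriction and maximum principle]
\label{lem:restrict}
Let $\Lambda\le\Gamma$ act cocompactly on a subcomplex $Y\subseteq\Xt$, and let
$\C$ be a class of $Y$.
\begin{enumerate}
\item[(a)] If a harmonic cochain $a$ on $Y$ is equivariant for an orthogonal
representation of $\Lambda$, then $a\one_\C$ is harmonic.
\item[(b)] Suppose that $\C$ is oriented. If a real harmonic cochain on $Y$ is
nonnegative on $\C$ and vanishes on one edge of $\C$, it vanishes on $\C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b=a\one_\C$. By~\eqref{eq:box}, $\Box b=0$. Since $\Lambda$ permutes the
classes, the stabilizer $\Lambda_\C$ has finitely many orbits on $\C$. Summing
$\langle\Box b(e),b(e)\rangle$ over these orbits gives
$\norm{\delta b}^2+\norm{\delta^*b}^2=0$, where the norms are finite sums over
$\Lambda_\C$-orbits. This proves (a). In (b), equation~\eqref{eq:box} propagates
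a zero to all parallel edges.
\end{proof}

\begin{lemma}[Sorting geodesics]
\label{lem:sort}
Two edges of $\Xt$ that share a vertex and lie in different classes span a
triangle or a square. If a geodesic in the $1$-skeleton contains an edge of a
class $\C$, some geodesic with the same endpoints begins with an edge of $\C$.
\end{lemma}
\begin{proof}
The two edges are not parallel, so they span a $2$-cell. The sides of an $n$-gon
with $n\ge5$ lie in one class, because the complement of an $n$-cycle is
connected. This proves the first claim. Consecutive edges of a geodesic cannot
span a triangle. If their classes differ, they therefore span a square, and going
around its other side exchanges the order of the two classes. Repeat this to move
the first edge of $\C$ to the front.
\end{proof}

\begin{corollary}
\label{cor:everywhere}
A class of $\Xt$ that supports a nonzero closed real cochain has an edge at every
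vertex. In particular there are finitely many such classes.
\end{corollary}
\begin{proof}
Write the cochain as $\delta\phi$. Given a vertex $x$, choose $y$ with
$\phi(y)\ne\phi(x)$, and apply Lemma~\ref{lem:sort} to a geodesic from $x$ to
$y$.
\end{proof}

\section{A Bochner Theorem with Hilbert Coefficients}
\label{sec:bochner}

\begin{definition}[Active class]
A class of $\Xt$ is \emph{active} if it supports a nonzero real harmonic cochain
that is invariant under a finite-index subgroup of $\Gamma$.
\end{definition}

The next proposition rests on a dimension count. One direction of cohomology
gives $d$ directions of sheaf cohomology, while a class can carry no more than a
single stalk does.

\begin{proposition}[Full rank]
\label{prop:rank}
Assume (H1)--(H3). Let $\Gamma'\le\Gamma$ have finite index, let $\pi$ be an
orthogonal representation of $\Gamma'$ on $\Hs$, and let $a$ be an equivariant
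harmonic cochain. Let $\C$ be a class on which $a$ is not identically zero.
\begin{enumerate}
\item[(a)] The values of $a$ on $\C$ lie on one line through the origin. We have
$a\one_\C=h\eta$, where $\eta\in\Hs$ and $h$ is a real harmonic cochain invariant
under a finite-index subgroup. In particular $\C$ is active.
\item[(b)] There is a closed cochain $c$ on $\Xt$ with values in
$\R^{d\times d}$, invertible on $\C$, such that for every coherent parallel pair
$e,e'\in\C$, with common vertex or $2$-cell $\sigma$:
\begin{equation}
\label{eq:positive}
  c(e)^\top g_\sigma\,c(e')\quad\text{is symmetric and positive definite.}
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Let $W=\R^d\otimes\Hs$, with the orthogonal action $\rho\otimes\pi$. Consider
cochains $b$ with values in the bounded operators $W\to\R^d$ that satisfy
$b(\gamma\sigma)=\rho(\gamma)\,b(\sigma)\,(\rho\otimes\pi)(\gamma)^{-1}$ for
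$\gamma\in\Gamma'$. In each degree they form a Hilbert space with squared norm
$\sum_\sigma\norm{T_\sigma b(\sigma)}^2$. The sum is over $\Gamma'$-orbits, and
operators carry the Hilbert--Schmidt inner product. The coboundary maps are
bounded. One closed cochain of this kind is:
\[
  A(e)(\xi\otimes\eta):=\langle a(e),\eta\rangle\,\xi .
\]
Let $c$ be its projection onto the orthogonal complement of the coboundaries, and
put $y_e=T_ec(e)$.

\emph{Parallel propagation.} The cochain $y$ is closed and coclosed for the sheaf
$\F$. Writing each block through its singular value decomposition
$H_{ee'}=U\Sigma V^\top$, the Bochner decomposition of~\cite{GBTL} reads:
\[
  0=\langle Hy,y\rangle
  =\sum_{\{e,e'\}}\norm{\Sigma^{1/2}(U^\top y_e+V^\top y_{e'})}^2
  +\sum_e\langle\Ric_\F(e)\,y_e,y_e\rangle ,
\]
with sums over orbits. By (H3) every term vanishes. For a parallel pair $\Sigma$
is invertible, so:
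\begin{equation}
\label{eq:transport}
  y_{e'}=-VU^\top y_e .
\end{equation}
Hence $K:=\ker c(e)$ is the same for all $e\in\C$. It has codimension at most $d$
and is invariant under the stabilizer $\Gamma'_\C$. Let $P$ be the orthogonal
projection of $W$ onto $K$.

\emph{Pairing with the unweighted cochain.} On equivariant $1$-cochains define:
\[
  \Phi(b):=\sum_{e\in\Gamma'_\C\backslash\C}\langle b(e),A(e)P\rangle .
\]
This is a continuous linear functional. The cochain $A\one_\C P$ is
$\Gamma'_\C$-equivariant, and it is coclosed by Lemma~\ref{lem:restrict}(a).
Therefore $\Phi$ vanishes on coboundaries, and $\Phi(A)=\Phi(c)$. But $\Phi(c)=0$
because $c(e)P=0$ on $\C$, while $\Phi(A)=\sum_e\norm{A(e)P}^2$. Thus for every
$e\in\C$:
\[
  K\subseteq\ker A(e)=\R^d\otimes a(e)^\perp .
\]
When $a(e)\ne0$ the right side has codimension $d$, so equality holds. It follows
that $K$ has codimension exactly $d$, and that all values of $a$ on $\C$ lie on
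one line.

\emph{Conclusion.} Write $a\one_\C=h\eta$ with $\eta$ a unit vector. Then $h$ is
harmonic by Lemma~\ref{lem:restrict}(a). By Corollary~\ref{cor:everywhere}, $\C$
has finitely many translates. So $\Gamma'_\C$ has finite index, and it preserves
$h$ up to sign. This proves (a).

For (b), restrict $c$ to $K^\perp\cong\R^d$, which makes it invertible on $\C$.
By~\eqref{eq:transport}, the matrix $G:=y_e^\top y_e$ is the same on all of $\C$,
and for a parallel pair:
\[
  -y_e^\top H_{ee'}y_{e'}=y_e^\top U\Sigma U^\top y_e\succ0 .
\]
If a coherent pair shares a $2$-cell, this is~\eqref{eq:positive},
by~\eqref{eq:blocks}. If it shares a vertex $v$, use
$y_e^\top T_e=G\,c(e)^{-1}$ to write the left side as
$G\,c(e)^{-1}g_v^{-1}c(e')^{-\top}G$. Removing the two factors $G$ and inverting
gives~\eqref{eq:positive}.
\end{proof}

Apply part (a) to a pair of real cochains, regarded as one cochain with values in
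the trivial representation $\R^2$. This shows that the cochain defining an active
class is unique up to scale. Let $\C_1,\dots,\C_k$ be the active classes, which
are finite in number by Corollary~\ref{cor:everywhere}, and let
$h_i=\delta\phi_i$ be their cochains. Let $\Gamma_0\le\Gamma$ be the finite-index
subgroup fixing every $h_i$. Define homomorphisms $\omega_i:\Gamma_0\to\R$ by
$\omega_i(\gamma)=\phi_i(\gamma x)-\phi_i(x)$.

\begin{theorem}[Reduced cohomology]
\label{thm:cohomology}
Assume (H1)--(H3), with $d$ arbitrary. For every finite-index subgroup
$\Gamma'\le\Gamma_0$ and every orthogonal representation $\pi$ of $\Gamma'$, each
class in $\overline H^1(\Gamma',\pi)$ is represented by exactly one cocycle
$\sum_{i\le k}\omega_i\,\eta_i$ with invariant vectors $\eta_i$. In particular
the $\omega_i$ form a basis of $\Hom(\Gamma',\R)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:rank}(a), every equivariant harmonic cochain equals
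$\sum_ih_i\eta_i$. The $h_i$ are invariant and have disjoint supports, so the
$\eta_i$ are invariant and uniquely determined. Conversely, every such sum is
equivariant and harmonic. Now apply (F1).
\end{proof}

\section{The Splitting Theorems}
\label{sec:splitting}

Theorem~\ref{thm:cohomology} gives a virtual quotient $\Z^k$. To split it off we
need central elements, and these come from the geometry of the active classes.

\subsection{Odd rank}

\begin{lemma}[Orientation by the determinant]
\label{lem:orient}
Assume (H1)--(H3). If $d$ is odd, every active class is orientable.
\end{lemma}
\begin{proof}
Take $c$ from Proposition~\ref{prop:rank}(b). Reversing an edge replaces $c(e)$
by $-c(e)$, which changes the sign of the determinant because $d$ is odd. So each
edge of the class has exactly one direction with $\det c(e)>0$.
By~\eqref{eq:positive}, the determinants of a coherent pair have the same sign.
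\end{proof}

The \emph{leaves} of an active class are the connected components of the graph
formed by its edges. By Corollary~\ref{cor:everywhere} they partition the
vertices of $\Xt$. The group $\Gamma_0$ permutes them, so the stabilizer of a
leaf acts on it freely and cocompactly.

\begin{theorem}[Leaves]
\label{thm:leaves}
Assume (H1)--(H3), and let $\C_i$ be an orientable active class. The stabilizers
in $\Gamma_0$ of its leaves are pairwise commensurable and virtually $\Z$, and
$\omega_i$ is nonzero on each.
\end{theorem}
Proof in Appendix~\ref{sec:proofs}.

\begin{theorem}[Splitting in odd rank]
\label{thm:split}
Let $X$ be a finite connected quasiconvex complex. Suppose that $X$ carries a
sheaf of odd rank $d$ with invertible restriction maps, bounded holonomy and
$\Ric_\F\succeq0$. Then $\pi_1(X)$ has a finite-index subgroup isomorphic to
$N\times\Z^k$, where $N$ has property (T) and $k$ is the number of active
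classes. If $d=1$, then $N$ is finite.
\end{theorem}
\begin{proof}
\emph{Central elements.} Fix $i$, and let $\Lambda$ be the stabilizer of a leaf
of $\C_i$. Lemma~\ref{lem:orient} allows us to apply Theorem~\ref{thm:leaves}.
Choose $z\in\Lambda$ with $\omega_i(z)\ne0$. Then $\langle z\rangle$ has finite
index in $\Lambda$. For $j\ne i$ we have $\omega_j(z)=0$, since $\phi_j$ is
constant on the leaf. For $s\in\Gamma_0$, the groups $\Lambda$ and
$s\Lambda s^{-1}$ are commensurable, so $sz^ps^{-1}=z^q$ for some nonzero $p,q$.
Applying $\omega_i$ gives $p=q$. As $\Gamma_0$ is finitely generated, some
nonzero power $z_i$ of $z$ is central in $\Gamma_0$.

\emph{The product.} The $\omega_i$ form a basis of $\Hom(\Gamma_0,\R)$, so
$\omega=(\omega_1,\dots,\omega_k)$ maps $\Gamma_0$ onto a lattice in $\R^k$. It
maps $Z=\langle z_1,\dots,z_k\rangle$ isomorphically onto a sublattice of finite
index. Put $N=\ker\omega$. Then $\Gamma'=NZ\cong N\times\Z^k$ has finite index in
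$\Gamma$, and its quotient $N$ is finitely generated.

\emph{Property (T).} Every orthogonal representation of $N$, and every cocycle
for it, extends to $\Gamma'$ through the projection onto $N$. By
Theorem~\ref{thm:cohomology}, the extended cocycle differs from some
$\sum_i\omega_i\eta_i$ by a limit of coboundaries. That sum vanishes on $N$. So
$N$ has no reduced first cohomology, and (F2) applies.

\emph{Rank one.} Let $d=1$. By (F2) it suffices to show that $\Gamma$ is
amenable. Passing to a subgroup of index at most two, we may assume that $\rho$
is trivial. By (F4), it suffices to rule out a bounded nonconstant function
$\psi$ that is harmonic for the edge weights $g_e$. For such a function,
$y_e=T_e\,\delta\psi(e)$ satisfies $Hy=0$. After replacing $\psi$ by a pointwise
limit of translates, $s=\sup_e|y_e|>0$ is attained at some edge.

Let $S$ be the component of this edge in the graph that joins $e$ to $e'$ when
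$H_{ee'}\ne0$. Since $H_{ee}\ge\sum_{e'\ne e}|H_{ee'}|$, the equation $Hy=0$
forces $y_{e'}=-\operatorname{sgn}(H_{ee'})\,y_e$ for all joined pairs in $S$.
Hence $|y|=s$ on $S$, and the stabilizer of $S$ preserves $y\one_S$ up to sign.
Also $H(y\one_S)=0$. Summing over orbits as in Lemma~\ref{lem:restrict}(a) shows
that $y\one_S$ is coclosed for $\F$. So every edge of $S$ along which $\psi$
increases is followed by another such edge. The increments are bounded below,
which contradicts the boundedness of $\psi$.
\end{proof}

\subsection{Simplicial complexes}

On a simplicial complex, eigenvalues can replace the determinant, and the parity
of $d$ is irrelevant. A \emph{claw} is an induced subgraph $K_{1,3}$. A
\emph{net} is an induced subgraph consisting of a $3$-cycle with one pendant edge
at each of its vertices.

\begin{lemma}
\label{lem:claw}
Assume (H1)--(H3). If $X$ is simplicial and $\Xt$ has an active class $\C$, the
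$1$-skeleton of $\Xt$ contains no claw and no net.
\end{lemma}
\begin{proof}
Edges $xy$ and $xz$ with $y,z$ nonadjacent are parallel. Therefore the edges of a
claw, of a net or of a geodesic all lie in one class.

Suppose first that the claw or net lies in $\C$. Take $c$ from
Proposition~\ref{prop:rank}(b), and orient $xy$ from $x$ to $y$. For any three
edges $xw,xy,xz$ of $\C$:
\[
  c(xy)^{-1}c(xz)=\bigl(c(xw)^\top g_x\,c(xy)\bigr)^{-1}
                  \bigl(c(xw)^\top g_x\,c(xz)\bigr).
\]
Two parallel edges leaving $x$ are not coherent, so their matrix
in~\eqref{eq:positive} is symmetric negative definite. A product of two positive
definite matrices has positive real spectrum. Hence $c(xy)^{-1}c(xz)$ has
\emph{negative} spectrum if $xy\parallel xz$, as we see by taking $w=y$. It has
\emph{positive} spectrum if some edge $xw$ is parallel to both. In a claw both
conclusions apply, which is impossible.

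In a net with $3$-cycle $xyz$, put $\Theta=c(xy)^{-1}c(yz)$. Since $\Xt$ is
simply connected, $c(xz)=c(xy)+c(yz)$. The pendant edges at $x$, $y$ and $z$ show
respectively that $I+\Theta$, $-\Theta$ and $I+\Theta^{-1}$ have positive
spectrum. The first two conditions put the spectrum of $\Theta$ in $(-1,0)$, and
this contradicts the third.

Now let $S$ be a claw or net in another class. Let $\delta\phi$ be the cochain of
$\C$, so that $\phi$ is constant on $S$. Choose a vertex $w$ where $\phi$ takes a
different value. Every geodesic from $S$ to $w$ lies in $\C$. Let $x\in S$ be
closest to $w$, and let $xy$ begin a geodesic to $w$. An edge $xx'$ of $S$ is not
parallel to $xy$, so $x'$ is adjacent to $y$. Then $x'$ is also closest to $w$,
and $x'y$ begins a geodesic. By connectedness, $y$ is joined to every vertex of
$S$ by an edge of $\C$. Since $S$ has three pairwise nonadjacent vertices, this
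gives a claw in $\C$, which we have excluded.
\end{proof}

\begin{theorem}[Simplicial dichotomy]
\label{thm:simplicial}
Let a finite connected simplicial complex $X$ carry a sheaf of any rank $d\ge1$
with invertible restriction maps, bounded holonomy and $\Ric_\F\succeq0$. Then
$\pi_1(X)$ has property (T) or is virtually $\Z$.
\end{theorem}
\begin{proof}
If $k=0$, then $\Gamma_0=\Gamma$ has property (T), by
Theorem~\ref{thm:cohomology} and (F2). Otherwise $\Gamma$ is infinite and
Lemma~\ref{lem:claw} applies. Fix a vertex $o$ of $\Xt$. Following
Shepherd~\cite{Shepherd}, we show that no sphere about $o$ contains three
pairwise nonadjacent vertices.

Suppose that $x,y,z$ are such vertices, at the least possible distance $n$. There
is no claw at $o$, so $n\ge2$. Choose parents $x',y',z'$, that is, neighbours one
step closer to $o$. Each is adjacent to only one of $x,y,z$, since otherwise its
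own parent would complete a claw. By minimality of $n$, two of them are adjacent,
say $x'$ and $y'$. A parent $w$ of $x'$ is adjacent to $y'$, since there is no
claw at $x'$.

If $n\ge3$, the cycle $wx'y'$ forms a net with $x$, $y$ and a parent of $w$. If
$n=2$ and $z'$ is adjacent to neither $x'$ nor $y'$, the same cycle forms a net
with $x,y,z'$. Finally, suppose that $z'$ is adjacent to, say, $x'$. There is no
claw at $x'$, so $z'$ is adjacent to $y'$ too, and $x'y'z'$ forms a net with
$x,y,z$. Each case contradicts Lemma~\ref{lem:claw}.

Degrees are bounded, so the spheres have bounded size. Thus $\Gamma$ has linear
growth, and (F3) concludes.
\end{proof}

\subsection{Consequences and the role of the hypotheses}

\begin{corollary}[Three-manifolds]
Let $X$ be a closed $3$-manifold carrying a sheaf that satisfies (H1)--(H3). If
$d$ is odd, $X$ is finitely covered by $S^3$, $S^2\times S^1$ or $T^3$. If $X$ is
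simplicial, then for every $d$ it is finitely covered by $S^3$ or
$S^2\times S^1$.
\end{corollary}
\begin{proof}
By Fujiwara's theorem~\cite{Fujiwara} and geometrization, a subgroup with
property (T) of the fundamental group of a closed $3$-manifold is finite. So
$\Gamma$ is virtually abelian in the first case and virtually cyclic in the
second. Geometrization identifies the closed $3$-manifolds with these groups as
the ones listed~\cite{AFW}.
\end{proof}

\begin{example}[Bounded holonomy is needed in Theorem~\ref{thm:split}]
Let $Y$ be a finite connected simplicial complex, and let $C$ be a directed cycle
of length at least three. On $C$, take the sheaf of rank one with restriction map
$\lambda>0$ at the tail of each edge and $1$ at its head. Its Forman terms in
degrees zero and one both equal $(\lambda-1)^2$. Pull it back to $Y\times C$,
where the Laplacian is the sum of the Laplacians of the factors. The curvature is
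$(\lambda-1)^2$ on edges in the direction of $C$. On copies of an edge $e$ of $Y$
it is $(\lambda-1)^2$ plus the unweighted Forman curvature of $e$. For large
$\lambda$ it is positive everywhere, although $\pi_1(Y)$ can be any finitely
presented group.
\end{example}

\begin{remark}[Even rank]
\label{rem:even}
Parity is used only in Lemma~\ref{lem:orient}, and the argument for that lemma
does not extend to $d=2$. Let $R(\theta)$ be the rotation by $\theta$, let
$\alpha^2=(1+\sqrt5)/2$, and for $j\in\Z/5\Z$ put:
\[
  c_j=\alpha R(2\pi j/5)+R(6\pi j/5)\operatorname{diag}(1,-1).
\]
Then $\sum_jc_j=0$, and $c_j^\top c_{j+2}$ is symmetric with trace $-2$ and
determinant $(\alpha^2-1)^2$. So these matrices satisfy~\eqref{eq:positive}
around a pentagon, whose sides admit no coherent orientation. This is a local
configuration only, and not a counterexample to splitting.
\end{remark}

\section{Conclusion and Open Problems}
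\label{sec:conclusion}

For invertible sheaves with bounded holonomy, nonnegative Forman curvature
constrains the fundamental group of the complex, however anisotropic the weights
are. In odd rank the group is virtually the product of a group with property (T)
and a free abelian group, whose rank is the number of active classes. On a
simplicial complex, in any rank, the group has property (T) or is virtually $\Z$.

We have not proved the splitting for even rank on general quasiconvex complexes.
It holds whenever the active classes are orientable, so the question is whether a
non-orientable active class, such as one containing the pentagon of
Remark~\ref{rem:even}, can occur under (H1)--(H3). It would also be interesting
to obtain a splitting theorem for infinite complexes that have no cocompact
symmetry group.

\appendix
\section{Additional Proofs}
\label{sec:proofs}

\noindent\textbf{Theorem~\ref{thm:leaves} (Leaves).} Assume (H1)--(H3), and let
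$\C_i$ be an orientable active class. The stabilizers in $\Gamma_0$ of its leaves
are pairwise commensurable and virtually $\Z$, and $\omega_i$ is nonzero on each.

We drop the index $i$, and write $\C$, $h=\delta\phi$ and $\omega$. Fix an
orientation of $\C$, and write $x\to y$ for its directed edges. We first show
that $\phi$ increases along these edges (Lemma~\ref{lem:height}). The stabilizer
of a leaf is amenable (Lemma~\ref{lem:amenable}), which forces certain clusters
of vertices to be finite (Lemma~\ref{lem:clusters}). This permits the counting
argument for polynomial growth (Lemma~\ref{lem:growth}). Finally we show that the
stabilizer has virtual first Betti number one (Lemma~\ref{lem:betti}).

\begin{auxlemma}[Height]
\label{lem:height}
After changing the sign of $h$ if necessary, $h>0$ on every directed edge of
$\C$. A $2$-cell with an edge in $\C$ is either a square, or a triangle with at
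least two edges in $\C$.
\end{auxlemma}
\begin{proof}
Let $|h|$ be the cochain equal to $|h(e)|$ on the directed edges of $\C$ and to
zero off $\C$. Both $h$ and $|h|$ are invariant under a finite-index subgroup.
Summing~\eqref{eq:box} over its orbits gives
$0\le\langle\Box|h|,|h|\rangle\le\langle\Box h,h\rangle=0$. So $|h|$ is harmonic.
It is positive on $\C$ by Lemma~\ref{lem:restrict}(b), and it equals $\pm h$
because the cochain of an active class is unique up to scale.

An $n$-gon with $n\ge5$ and an edge in $\C$ would have all its edges in $\C$. Any
two nonadjacent sides would run in opposite directions around it. This is
impossible, since the complement of an $n$-cycle is not bipartite. A triangle
cannot have exactly one edge in $\C$, since $h$ is closed.
\end{proof}

By invariance, $0<h_{\min}\le h\le h_{\max}$ on $\C$. Since $h$ is coclosed,
every directed edge is followed by another. So $\phi$ is unbounded on each leaf,
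and $\omega$ is nonzero on each stabilizer.

\textbf{Transport across level edges.} Call the edges outside $\C$ \emph{level},
since $\phi$ is constant along them. Let $xy$ be level. Each edge $xx'\in\C$
spans a unique $2$-cell with $xy$. By Lemma~\ref{lem:height}, the other edge
$yy'$ of that cell at $y$ lies in $\C$. Either the cell is a square and $x'y'$ is
level, or it is a triangle and $x'=y'$. The correspondence
$xx'\leftrightarrow yy'$ is a bijection between the edges of $\C$ at $x$ and
those at $y$, and it preserves $h$.

In the square case, call $x'y'$ a \emph{shift} of the oriented edge $xy$. This
relation is symmetric. Let $\tau(xy)$ be the number of triangle cases. For a
function $\psi$ on vertices put
$\Delta\psi(x):=\sum_{xx'\in\C}(\psi(x)-\psi(x'))$, where the sum ignores
directions. The bijection gives, on oriented level edges:
\begin{equation}
\label{eq:intertwine}
  \delta\Delta\psi=Q\,\delta\psi,\qquad
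  (Qb)(\mu):=\tau(\mu)\,b(\mu)+\sum_{\mu'\text{ shift of }\mu}
  \bigl(b(\mu)-b(\mu')\bigr).
\end{equation}
The operator $Q$ is a graph Laplacian plus a nonnegative potential.

If a level edge joins two different leaves $L$ and $L'$, the triangle case cannot
occur for it. We can therefore shift it along every path in $L$. So every vertex
of $L$ has a neighbour in $L'$, and every edge of $L$ is opposite an edge of $L'$
in a square with two level sides. In particular the adjacency graph of the leaves
is locally finite. It is also connected, so the stabilizers of the leaves are
pairwise commensurable. From now on, fix a leaf $L$ with stabilizer $\Lambda$.

\begin{auxlemma}[Amenability]
\label{lem:amenable}
The group $\Lambda$ is amenable.
\end{auxlemma}
\begin{proof}
Let $L^+$ be the subcomplex of cells having all their vertices in $L$. Suppose
that two edges of $L^+$ at a vertex, one of them in $\C$, span a $2$-cell of
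$\Xt$. By Lemma~\ref{lem:height}, this cell lies in $L^+$. Hence every class of
$L^+$ that meets $\C$ is contained in $\C$ and inherits its orientation. The
restriction of $h$ to $L^+$ is harmonic.

Suppose that $\psi$ is a bounded nonconstant harmonic function on the graph of
$L^+$. Then $\delta\psi$ is nonzero on some edge of $L$. Changing the sign of
$\psi$ if necessary, the supremum $s$ of $\delta\psi/h$ over the edges of $L$ is
positive and finite. Replacing $\psi$ by a pointwise limit of
$\Lambda$-translates, we may assume that $s$ is attained at an edge $e$.

By Lemma~\ref{lem:restrict}(b), $\delta\psi=sh$ on the class $\C'$ of $e$ in
$L^+$. By Lemma~\ref{lem:restrict}(a), $h\one_{\C'}$ is coclosed, so $\C'$
contains an infinite directed path. Along it $\psi$ increases by at least
$sh_{\min}$ at each step, a contradiction. Now (F4) applies.
\end{proof}

Call a level edge \emph{collapsible} if some finite sequence of shifts, possibly
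empty, takes it to an edge with $\tau>0$. Its endpoints then lie in the same
leaf. A \emph{cluster} is a connected component of the graph on the vertices of
$L$ formed by the collapsible edges. It may be a single vertex, and $\phi$ is
constant on it. Transport across collapsible edges gives the following property.
\begin{quote}
$(*)$\quad If there is a directed edge from a cluster $S$ to a cluster $S'$, then
every vertex of $S$ has a directed edge to $S'$, and every vertex of $S'$ has a
directed edge from $S$.
\end{quote}

\begin{auxlemma}[Clusters]
\label{lem:clusters}
The clusters are finite, of bounded size.
\end{auxlemma}
\begin{proof}
Let $D$ be the set of oriented collapsible edges with endpoints in $L$. We may
assume that it is nonempty. It is closed under shifts and has finitely many
$\Lambda$-orbits. So every element of $D$ reaches one with $\tau>0$ in a bounded
number of shifts. Cauchy--Schwarz along these sequences gives
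$Q\succeq\varepsilon I$ on $\ell^2(D)$, for some $\varepsilon>0$.

By Lemma~\ref{lem:amenable} and F{\o}lner's criterion, $0$ lies in the spectrum
of $\Delta$ on $\ell^2(L)$. Choose a continuous function $f$ with $f(0)=1$ that
vanishes on $[\varepsilon,\infty)$. Then $f(\Delta)\ne0$. On the other
hand,~\eqref{eq:intertwine} gives $\delta f(\Delta)=f(Q)\,\delta=0$ as operators
$\ell^2(L)\to\ell^2(D)$. Thus some nonzero square-summable function is constant
on clusters, and some cluster is finite. By $(*)$ and bounded degree, any cluster
adjacent to a finite cluster is finite. So all clusters are finite, and
cocompactness bounds their size.
\end{proof}

\begin{auxlemma}[Polynomial growth]
\label{lem:growth}
The graph $L$ has polynomial growth.
\end{auxlemma}
\begin{proof}
Fix a cluster $S$, and normalize $\phi(S)=0$. Let $U(S)$ be the set of vertices
reachable from $S$ by directed paths, including $S$ itself. By $(*)$ it is a
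union of clusters. An edge $x\to y$ with $y\in U(S)$ is \emph{internal} if
$x\in U(S)$, and \emph{external} otherwise. Every vertex of $U(S)\setminus S$ has
an internal incoming edge. Below, $m$ is the maximum degree of $L$, and $C$
denotes constants independent of $S$ and $n$.

\emph{Moving external edges downwards.} Let $e:x\to y$ and $f:z\to y$ be distinct
edges. They cannot be parallel, since their directions would not be coherent. So
they span a triangle or a square. If the other edge of this cell at $x$ is an
edge of $\C$ directed into $x$, call it $f^e$. The partial map $f\mapsto f^e$ is
injective, because $e$ and $f^e$ determine the cell.

We claim that if $e$ is internal and $f$ is external, then $f^e$ is defined and
external. In a square, $f^e$ is the side $z'\to x$ opposite to $f$, and the side
opposite to $e$ is $z'\to z$. As $z\notin U(S)$, also $z'\notin U(S)$. In a
triangle, the third side cannot be $x\to z$. Nor can it be level, since it would
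then be collapsible. Either possibility would put $z$ in $U(S)$. So the third
side is $z\to x$, and the claim holds.

\emph{The state graphs.} For $j\ge0$, a \emph{$j$-state} is a pair $(y,F)$, where
$y\in L$ and $F$ is a set of $j$ edges directed into $y$. Its height is
$\phi(y)$. For every edge $e:x\to y$ outside $F$ such that all $f^e$, $f\in F$,
are defined, draw an arc:
\[
  (y,F)\longrightarrow\bigl(x,\{f^e:f\in F\}\bigr).
\]
This digraph does not depend on $S$, and $\Lambda$ acts on it freely with finite
quotient. Add up the indicator functions of all simple directed cycles of the
quotient, and lift the sum. We obtain a bounded integer weight $\theta\ge0$ on
the arcs, with equal inflow and outflow at every state. Call a state
\emph{recurrent} if its image lies on a directed cycle of the quotient. A
recurrent state has an outgoing arc with $\theta\ge1$.

Let $\Omega_j$ be the set of $j$-states $(y,F)$ with $y\in U(S)$ and all edges of
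$F$ external. Let $w_j(n)$ count those of height at most $n$. This number is
finite, since $S$ is finite and $h\ge h_{\min}$. By the claim, an internal edge
at a state of $\Omega_j$ always gives an arc, and this arc ends in $\Omega_j$. An
arc from $(y,F)\in\Omega_j$ along an external edge $e$ instead determines a state
$(y,F\cup\{e\})$ of $\Omega_{j+1}$.

\emph{The flux estimate.} Let $n\ge1$, and consider the arcs starting in
$\Omega_j$ at height at most $n$. Let $I_n$ and $E_n$ be the total
$\theta$-weights of those along internal and along external edges. We have just
seen that $E_n\le Cw_{j+1}(n)$. The function $u=(n-\phi)_+\one_{\Omega_j}$ on
states has finite support, so conservation of $\theta$ gives:
\[
  \sum_{\text{arcs }p\to q}\theta(p\to q)\,\bigl(u(q)-u(p)\bigr)=0 .
\]
The increment of $u$ is at least $h_{\min}$ on the arcs counted by $I_n$, and at
least $-n$ on those counted by $E_n$. It is nonnegative on every other arc,
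because there $u(p)=0$. Hence $h_{\min}I_n\le nE_n$. The number of recurrent
states of $\Omega_j$ of height at most $n$ is therefore at most
$I_n+E_n\le Cn\,w_{j+1}(n)$.

Starting from any state of $\Omega_j$, follow internal edges downwards. Within a
bounded number of steps we reach a state over $S$, or repeat a $\Lambda$-orbit.
In the second case we have reached a recurrent state. Degrees are bounded, so:
\[
  w_j(n)\le C\bigl(1+n\,w_{j+1}(n)\bigr).
\]
Since $w_{m+1}=0$, we obtain $w_0(n)\le Cn^m$. In other words, at most $Cn^m$
vertices can be reached from a cluster by directed paths that gain height at most
$n$. The same argument applies with all directions reversed.

\emph{From cones to balls.} We show by induction that if $x,y$ are at distance at
most $n$ in $L$, then $x,y\in U(S)$ for some cluster $S$ with
$\phi(S)\ge\phi(x)-nh_{\max}$. Suppose that $x,y\in U(S)$, and that a neighbour
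$y'$ of $y$ lies outside $U(S)$. Their edge is then an external edge $y'\to y$.
Move it downwards along internal edges until it becomes an edge $z\to s$ with
$s\in S$. At each step the new tail equals the old tail or has a directed edge to
it. So the cluster $S'$ of $z$ satisfies $y'\in U(S')$. Also
$U(S)\subseteq U(S')$ by $(*)$, and $\phi(S')\ge\phi(S)-h_{\max}$. This completes
the induction.

For a given $x$, the reversed estimate leaves at most $Cn^m$ choices of $S$. For
each of them, the forward estimate leaves at most $Cn^m$ choices of $y$. Thus
balls of radius $n$ have at most $Cn^{2m}$ vertices.
\end{proof}

\begin{auxlemma}[One direction]
\label{lem:betti}
If $\Lambda'\le\Lambda$ has finite index, every homomorphism
$\chi:\Lambda'\to\R$ is a multiple of $\omega$.
\end{auxlemma}
\begin{proof}
By commensurability, the stabilizer $\Lambda'_{L'}$ in $\Lambda'$ of any leaf
$L'$ acts cocompactly on $L'$. Hodge theory on the finite quotient graph gives a
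function $\psi$ on $L'$ with $\Delta\psi=0$ and
$\psi(\gamma x)=\psi(x)+\chi(\gamma)$ for $\gamma\in\Lambda'_{L'}$. Choosing one
on every leaf defines $\psi$ on all vertices of $\Xt$.

Consider the oriented level edges from a leaf $L'$ to a leaf $L''$, where
possibly $L'=L''$. This set is closed under shifts. The group
$\Lambda'_{L'}\cap\Lambda'_{L''}$ has finitely many orbits on it and preserves
$\delta\psi$ there. By~\eqref{eq:intertwine}, $Q\,\delta\psi=0$. Pairing this
equation with $\delta\psi$ over the orbits shows that $\delta\psi$ is unchanged
by shifts and vanishes where $\tau>0$.

Consequently the level edges contribute zero to the sum of $\delta\psi$ around
any $2$-cell with an edge in $\C$. So $a:=(\delta\psi)\one_\C$ is closed. It is
coclosed because $\Delta\psi=0$. The ratio $a/h$ agrees on the two edges of $\C$
in any square with two level sides. It therefore takes the same set of values on
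adjacent leaves, and hence on all leaves. On $L$ this set is finite, so $a/h$
attains a maximum $s$ on $\C$. Lemma~\ref{lem:restrict}(b), applied on $\Xt$ to
$sh-a$, gives $a=sh$. Thus $\chi=s\,\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaves}]
We showed after Lemma~\ref{lem:height} that the stabilizers are commensurable and
that $\omega$ is nonzero on each. In particular $\Lambda$ is infinite. It acts
freely and cocompactly on $L$, so it is finitely generated, and it has polynomial
growth by Lemma~\ref{lem:growth}. By (F3) it has a nilpotent subgroup $\Lambda'$
of finite index. Lemma~\ref{lem:betti} gives $\dim\Hom(\Lambda',\R)\le1$. By (F3)
again, $\Lambda$ is virtually $\Z$.
\end{proof}

\end{document}
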